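\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bl}{\mathbf{l}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Post}{Post}

\begin{document}

\title[Decentralized Abstractions Through Straight Line Transitions]{Decentralized Abstractions Through Straight Line Transitions: A Short Proof of a Theorem of Boskos and Dimarogonas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This report gives a short proof of a theorem of Boskos and Dimarogonas on discrete models of multi-agent systems. The agents are single integrators in an open invariant workspace, with bounded and globally Lipschitz couplings and with free inputs that obey a smaller bound. The theorem says that, under explicit restrictions on the cell diameter and the time step, an agent can move in one step to every cell that meets a ball around the endpoint of its reference trajectory. We prove it with the original hypotheses and constants. The proof uses a time independent feedback law which respects the input bound by construction and moves the agent along a straight line. Existence of the reference trajectory over the time step is obtained as a consequence of this motion.
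\end{abstract}

\maketitle

\section{Introduction}

Plans for a team of robots are conveniently computed on a discrete model, or abstraction, whose states are cells of the workspace. When the agents are dynamically coupled, it is desirable that the model of each agent involve only its own cell and the cells of its neighbors. Such a model is of use only if every configuration of these cells admits a transition which the continuous system can execute. A discretization of space and time with this property is called well posed.

Boskos and Dimarogonas found sufficient conditions for well posedness in \cite{BD15a}, for agents moving in $\R^n$. In \cite[Theorem 6.3]{BD15} they extended the result to any invariant domain $D$, and showed that all cells which meet a certain ball are possible successors. Their controller makes the agent follow a perturbation of a reference trajectory, and it is defined only as long as both curves lie in $D$. Much of their proof is spent on this point. After a first exit time argument for the closed loop system (Proposition 4.9), they keep the reference trajectory in $D$ through an auxiliary cell decomposition (Lemma 5.1), and the perturbed curve through Gronwall's lemma and a further continuation argument (Lemma 5.2). They then estimate the controller and examine three parameter regimes (Propositions 6.1 and 6.2 and the Appendix). Statement numbers and comparisons refer to the arXiv text of \cite{BD15}; we have not compared with the proofs in its journal version.

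The same authors later studied models that use more distant neighbors \cite{BD16a} and models over a finite horizon \cite{BD16b}, \cite{BD20}. There the reference trajectories are generated by vector fields defined on the whole space, so the above difficulty with their existence does not arise. The argument closest to ours is that of \cite{BD20}, where the coupling is cancelled, the resulting equation is integrated directly \cite[Lemma 2]{BD20}, and the whole feedback law is saturated \cite[(17)]{BD20}. We borrow both cancellation and saturation. A controller that produces a constant velocity is mentioned at the start of \cite[Section 4]{BD15}, where it is set aside as requiring finer discretizations. Our law is a variant of that controller.

Here we prove \cite[Theorem 6.3]{BD15} in full, by means of two changes in the design. First, we saturate only the term that cancels the coupling. The restriction on the discretization then says exactly that the bounds on the three terms of the law add up to at most the input bound, and one a priori estimate shows that the saturation never acts. Second, the reference trajectory enters the law only through its mean velocity. This vector is available before we know that the trajectory survives for a whole time step, and survival follows afterwards. Thus the two lemmas of \cite[Section 5]{BD15} are no longer needed, and neither are exit times or an auxiliary system with disturbances. No result of the cited works on abstractions is used.

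Sections 2 and 3 fix the notation, the assumptions and the control law. Section 4 recalls well posed transitions and shows that closed loop solutions exist. Section 5 determines the motion under our law, and Section 6 deduces the theorem. Section 7 concludes, and the Appendix settles a matter of convention about the inputs.

\section{Preliminaries and Notation}

The Euclidean norm is written $|\cdot|$, the closed ball with center $x$ and radius $R$ is $B(x;R)$, and $B(R):=B(0;R)$. Sums of sets are Minkowski sums. For $\rho>0$, let $\sat_\rho$ be the nearest point projection of $\R^n$ onto $B(\rho)$. It is $1$-Lipschitz and fixes every point of $B(\rho)$.

The agents are indexed by $\N:=\{1,\ldots,N\}$. Agent $i$ has $N_i$ distinct neighbors $j_1,\ldots,j_{N_i}\in\N\setminus\{i\}$, whose states form the vector $\bx_j:=(x_{j_1},\ldots,x_{j_{N_i}})$. For a tuple $\bl=(l_1,\ldots,l_N)$ we put $\pr_i(\bl):=(l_i,l_{j_1},\ldots,l_{j_{N_i}})$.

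We rely on the basic existence theorem for differential equations \cite[Appendix C]{So98}. If $\Omega$ is open, $0<T_0\le\infty$, and $g$ is locally Lipschitz on $[0,T_0)\times\Omega$, then $\dot x=g(t,x)$ has a unique maximal solution $x:[0,T)\to\Omega$ for each $x(0)\in\Omega$. If $T<T_0$, this solution is not contained in any compact subset of $\Omega$.

\section{Problem Formulation}

Let $D\subset\R^n$ be a domain, that is, an open connected set, and consider the system
\begin{equation}\label{system}
\dot x_i=f_i(x_i,\bx_j)+v_i,\qquad x_i\in D,\quad i\in\N.
\end{equation}
The standing assumptions are those of \cite{BD15}. There are constants $M>v_{\max}>0$ and $L_1,L_2>0$ such that, for every $i$ and all arguments in $D^{N_i+1}$,
\begin{align}
|f_i(x_i,\bx_j)|&\le M,\label{bound}\\
|f_i(x_i,\bx_j)-f_i(y_i,\by_j)|&\le L_2|x_i-y_i|+L_1|\bx_j-\by_j|.\label{lipschitz}
\end{align}
Moreover, the workspace is invariant in the following sense.

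\smallskip
\noindent\textbf{(IA)} If $x(0)\in D^N$ and the inputs $v_i:[0,\infty)\to B(v_{\max})$, $i\in\N$, are piecewise continuous, then the solution of \eqref{system} exists in $D^N$ for all $t\ge0$. $\triangleleft$
\smallskip

\noindent Piecewise continuous means having finitely many discontinuities in each bounded interval. The Appendix shows that the results also hold if the term is taken to require one sided limits.

A \emph{space-time discretization} consists of a time step $\delta t>0$ and a family $\{S_l\}_{l\in\I}$ of nonempty sets, called cells, with union $D$ and with
\[
d_{\max}:=\sup_{l\in\I}\operatorname{diam}(S_l)<\infty .
\]
The further conditions on cells in \cite[Definition 3.1]{BD15} will not be needed. We fix $\lambda\in(0,1)$ and set, as in \cite{BD15},
\begin{align*}
W&:=B(\lambda v_{\max}), & r&:=\lambda v_{\max}\delta t,\\
R_{\max}&:=(M+v_{\max})\delta t, & L&:=\max_{i\in\N}\bigl(3L_2+4L_1\sqrt{N_i}\bigr).
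\end{align*}
Our only restriction on the discretization will be
\begin{equation}\label{budget}
\lambda v_{\max}+\frac{d_{\max}}{\delta t}+ML\,\delta t\le v_{\max}.
\end{equation}
Remark \ref{rem:cases} verifies that it holds in every case covered by \cite[Theorem 6.3]{BD15}.

A \emph{cell configuration of agent $i$} is a tuple $\bl_i=(l_i,l_{j_1},\ldots,l_{j_{N_i}})\in\I^{N_i+1}$. Given one, choose any reference points
\begin{equation}\label{points}
x_{i,G}\in S_{l_i},\qquad \bx_{j,G}=(x_{j_1,G},\ldots,x_{j_{N_i},G})\in S_{l_{j_1}}\times\cdots\times S_{l_{j_{N_i}}}.
\end{equation}
The \emph{reference trajectory} is the maximal solution $\chi_i:[0,T_{\max})\to D$ of
\begin{equation}\label{reference}
\dot\chi_i=f_i(\chi_i,\bx_{j,G}),\qquad \chi_i(0)=x_{i,G}.
\end{equation}

To define the control law, take a vector $c\in\R^n$ with
\begin{equation}\label{drift}
|c-f_i(x_{i,G},\bx_{j,G})|\le L_2M\,\delta t .
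\end{equation}
For an initial state $x_{i0}\in S_{l_i}$ and a parameter $w_i\in W$, let
\begin{equation}\label{law}
k_i(x_i,\bx_j;x_{i0},w_i):=w_i+\frac{x_{i,G}-x_{i0}}{\delta t}+\sat_{ML\delta t}\bigl(c-f_i(x_i,\bx_j)\bigr).
\end{equation}
The first two terms come from \cite{BD15}. One selects the target and the other removes the initial offset from the reference point. The third term is meant to replace the coupling by the constant drift $c$.

\section{Abstractions for Multi-Agent Systems}

We first restate the notions of \cite[Definitions 4.1--4.4]{BD15}.

\begin{dfn}\label{dfn:P}
A \emph{feedback law} for agent $i$ and its cell configuration $\bl_i$ is a family of maps
\[
k_i(\cdot\,;x_{i0},w_i):[0,T(x_{i0},w_i))\times D^{N_i+1}\to\R^n,\qquad x_{i0}\in S_{l_i},\ w_i\in W.
\]
It has \textbf{Property (P)} if the following hold for all $x_{i0}$ and $w_i$.

\noindent\textbf{(P1)} The map is locally Lipschitz.

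\noindent\textbf{(P2)} Its norm is at most $v_{\max}$ whenever $t\le\delta t$ and $x_m\in(S_{l_m}+B(R_{\max}))\cap D$ for $m=i,j_1,\ldots,j_{N_i}$.

\noindent\textbf{(P3)} $T(x_{i0},w_i)>\delta t$. $\triangleleft$
\end{dfn}

\begin{dfn}\label{dfn:wellposed}
An \emph{admissible closed loop} is obtained by choosing $\bl\in\I^N$ and, for each $m\in\N$, a feedback law $k_m$ for $\pr_m(\bl)$ with Property (P), an initial state $x_m(0)=x_{m0}\in S_{l_m}$ and a parameter $w_m\in W$, and by substituting $v_m=k_m(\cdot\,;x_{m0},w_m)$ in \eqref{system}.

The transition $l_i\overset{\bl_i}{\longrightarrow}l_i'$ is \textbf{well posed} if there are a feedback law $k_i$ for $\bl_i$ with Property (P) and a vector $w_i\in W$ which satisfy the following condition.

\noindent\textbf{(C)} In every admissible closed loop with $\pr_i(\bl)=\bl_i$ in which agent $i$ uses $k_i$ and $w_i$, the solution exists on $[0,\delta t]$ and $x_i(\delta t)\in S_{l_i'}$.

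The set of all such $l_i'$ is denoted by $\Post_i(l_i;\bl_i)$. The discretization is \textbf{well posed} if this set is nonempty for every $i$ and $\bl_i$. $\triangleleft$
\end{dfn}

Condition (C) asks for existence of solutions under arbitrary laws of the other agents. The next proposition provides it. It corresponds to part of \cite[Proposition 4.9]{BD15}, and it is the only place where (IA) is invoked.

\begin{prop}\label{prop:existence}
Every admissible closed loop has a unique solution $x:[0,\delta t]\to D^N$, and $|x_m(t)-x_{m0}|\le R_{\max}$ for all $m\in\N$ and $t\in[0,\delta t]$.
\end{prop}

\begin{proof}
Replace each $k_m$ by $\sat_{v_{\max}}\circ\,k_m$, which is again locally Lipschitz, and let $x:[0,T)\to D^N$ be the maximal solution of the resulting system. Suppose that $T\le\delta t$. The values of the saturated laws along $x$, extended by zero for $t\ge T$, are inputs to which (IA) applies. The solution for these inputs exists in $D^N$ on $[0,T]$ and agrees with $x$ on $[0,T)$. Hence $x$ lies in a compact subset of $D^N$. This contradicts maximality, since by (P3) the laws are defined beyond $T$.

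Thus $T>\delta t$. Each agent has speed at most $M+v_{\max}$, so $|x_m(t)-x_{m0}|\le R_{\max}$ on $[0,\delta t]$. By (P2), saturation therefore changes none of the laws along $x$ on this interval. So $x$ solves the original closed loop, and it is unique by (P1).
\end{proof}

\section{Properties of the Control Laws}

We now show that the law \eqref{law} gives agent $i$ a constant velocity, whatever laws with Property (P) the other agents use.

\begin{prop}\label{prop:line}
Assume \eqref{budget}. Fix an agent $i$, a cell configuration $\bl_i$, reference points \eqref{points} and a vector $c$ satisfying \eqref{drift}. Then the law \eqref{law} has Property (P). In every admissible closed loop with $\pr_i(\bl)=\bl_i$ in which agent $i$ uses this law,
\begin{equation}\label{line}
x_i(t)=x_{i0}+t\Bigl(c+w_i+\frac{x_{i,G}-x_{i0}}{\delta t}\Bigr)\in D,\qquad t\in[0,\delta t].
\end{equation}
\end{prop}

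\begin{proof}
The law is Lipschitz on $D^{N_i+1}$ and does not depend on time, so (P1) and (P3) hold, say with $T(x_{i0},w_i)=2\delta t$. Its three terms are bounded by the three terms on the left of \eqref{budget}, which gives (P2).

By Proposition \ref{prop:existence}, the solution exists in $D^N$ on $[0,\delta t]$. Put $e:=(x_{i,G}-x_{i0})/\delta t$. From \eqref{bound}, \eqref{budget} and $v_{\max}<M$ we have
\[
|e|\le\frac{d_{\max}}{\delta t}\le M,\qquad |\dot x_i-e|\le M+\lambda v_{\max}+ML\,\delta t\le 2M .
\]
Hence, for $t\in[0,\delta t]$,
\[
|x_i(t)-x_{i,G}|=\Bigl|\int_0^t(\dot x_i(s)-e)\,ds-(\delta t-t)e\Bigr|\le 2M\,\delta t .
\]
By Proposition \ref{prop:existence} again, each neighbor stays within $R_{\max}+d_{\max}\le3M\,\delta t$ of its reference point. Thus \eqref{drift} and \eqref{lipschitz} yield
\begin{equation}\label{inactive}
|c-f_i(x_i(t),\bx_j(t))|\le\bigl(L_2+2L_2+3L_1\sqrt{N_i}\bigr)M\,\delta t\le ML\,\delta t .
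\end{equation}
The saturation in \eqref{law} therefore does not act, and $\dot x_i=c+w_i+e$ on $[0,\delta t]$. This is \eqref{line}.
\end{proof}

\section{Well Posed Space-Time Discretizations}

The main result follows by choosing for $c$ the mean velocity of the reference trajectory.

\begin{thm}\label{thm:main}
Let system \eqref{system} on the domain $D$ satisfy \eqref{bound}, \eqref{lipschitz} and {\rm(IA)}, with $0<v_{\max}<M$. Let $\lambda\in(0,1)$ and the space-time discretization satisfy \eqref{budget}. Then, for every agent $i$, cell configuration $\bl_i$ and choice of reference points \eqref{points}, the reference trajectory exists in $D$ on $[0,\delta t]$, and
\begin{align}
B(\chi_i(\delta t);r)&\subset D,\label{ball}\\
\Post_i(l_i;\bl_i)&\supset\{l\in\I:S_l\cap B(\chi_i(\delta t);r)\ne\emptyset\}.\label{post}
\end{align}
In particular, the discretization is well posed.
\end{thm}

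\begin{proof}
Let $h:=\min\{\delta t,T_{\max}\}>0$ and
\[
c:=\frac1h\int_0^h f_i(\chi_i(s),\bx_{j,G})\,ds,\qquad\text{so that}\qquad \lim_{t\to h^-}\chi_i(t)=x_{i,G}+hc .
\]
The integral exists by \eqref{bound}, which also gives $|\chi_i(s)-x_{i,G}|\le M\,\delta t$ on $[0,h)$. Hence $c$ satisfies \eqref{drift} by \eqref{lipschitz}, and Proposition \ref{prop:line} applies. Closed loops as in that proposition exist for all $x_{i0}\in S_{l_i}$ and $w_i\in W$: extend $\bl_i$ to any $\bl\in\I^N$, start the other agents anywhere in their cells, and give them the zero law.

Taking $x_{i0}=x_{i,G}$, $w_i=0$ and $t=h$ in \eqref{line}, we get $x_{i,G}+hc\in D$. So $\chi_i([0,h))$ lies in a compact subset of $D$, which rules out $h=T_{\max}$. Thus $h=\delta t<T_{\max}$ and $\chi_i(\delta t)=x_{i,G}+\delta t\,c$.

For arbitrary $x_{i0}$ and $w_i$, and in every closed loop of Proposition \ref{prop:line}, formula \eqref{line} at $t=\delta t$ now reads
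\begin{equation}\label{endpoint}
x_i(\delta t)=\chi_i(\delta t)+\delta t\,w_i\in D .
\end{equation}
As $w_i$ runs through $W$, this point runs through $B(\chi_i(\delta t);r)$, which proves \eqref{ball}. If $S_l$ meets the ball, choose $w_i$ so that the point lies in $S_l$. Then Condition (C) holds with $l_i'=l$, which proves \eqref{post}. Finally, some cell contains $\chi_i(\delta t)$, so $\Post_i(l_i;\bl_i)\ne\emptyset$.
\end{proof}

\begin{rem}\label{rem:cases}
Theorem \ref{thm:main} contains \cite[Theorem 6.3]{BD15}. The conclusions are the same, so it suffices to derive \eqref{budget} from the hypotheses there, namely Cases I--III of \cite[Proposition 6.2]{BD15}. These involve an extra parameter $\mu>0$. Let $t_\pm$ be the roots of
\[
q(t):=MLt^2-(1-\lambda)v_{\max}t+d_{\max},
\]
ordered so that $t_-\le t_+$ when they are real, and put
\[
a:=\frac{\mu}{2\lambda v_{\max}},\qquad
\bar d:=\frac{2(\lambda(1-\lambda)\mu-2\lambda^2)v_{\max}^2}{\mu^2ML}=\frac{(1-\lambda)v_{\max}a-1}{MLa^2}.
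\]
Case I and the second alternative of Case II require real roots and $t_-\le\delta t\le t_+$. Case III and the first alternative of Case II require $0<d_{\max}\le\bar d$ and $ad_{\max}\le\delta t\le t_+$. In that event
\[
q(ad_{\max})=MLa^2d_{\max}(d_{\max}-\bar d)\le0,
\]
so the roots are real and $t_-\le ad_{\max}\le\delta t\le t_+$. In all cases $q(\delta t)\le0$, and division by $\delta t$ gives \eqref{budget}. $\triangleleft$
\end{rem}

\begin{rem}
\textbf{(i)} The endpoint \eqref{endpoint} is the one reached by the controller of \cite{BD15} with the same parameter $w_i$. Hence the parameters computed for a discrete plan with that controller can be used unchanged in \eqref{law}.

\noindent\textbf{(ii)} By \eqref{line}, any $c$ satisfying \eqref{drift} leads to $x_i(\delta t)=x_{i,G}+\delta t(c+w_i)$. Varying $c$ as well as $w_i$, we see that under the hypotheses of Theorem \ref{thm:main} both \eqref{ball} and \eqref{post} hold for the larger ball
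\[
B\bigl(x_{i,G}+\delta t\,f_i(x_{i,G},\bx_{j,G});\ r+L_2M\,\delta t^2\bigr)\supset B(\chi_i(\delta t);r).
\]
Its center is found by one evaluation of $f_i$, without solving \eqref{reference}. $\triangleleft$
\end{rem}

\section{Conclusions}

We have reproved the well posedness and reachability theorem of \cite{BD15} under its original assumptions. The proof consists of one existence argument for the closed loop, the estimate \eqref{inactive}, and the choice of the mean reference velocity as drift. It also shows that each transition guaranteed by the theorem can be executed along a line segment in the workspace, which need not be convex.

\section{Appendix}

The input built in the proof of Proposition \ref{prop:existence} is not known to have a left limit at $T$. The same is true of the input in the proof of \cite[Proposition 4.9]{BD15}. This is harmless under the convention of Section 3. For readers who include one sided limits in the definition of piecewise continuity, we show that the one consequence of (IA) that we used already follows from (IA) for continuous inputs.

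\smallskip
\noindent\textbf{Fact.} \emph{Assume \eqref{bound}, \eqref{lipschitz}, and {\rm(IA)} for continuous inputs. Let $T<\infty$, and let $x:[0,T)\to D^N$ solve \eqref{system} with continuous inputs $v_i:[0,T)\to B(v_{\max})$. Then $x$ lies in a compact subset of $D^N$.}

\begin{proof}
Write \eqref{system} as $\dot x=f(x)+v$. Each scalar component $\phi$ of $f$ is Lipschitz on $D^N$, and McShane's formula $z\mapsto\inf_{y\in D^N}(\phi(y)+\operatorname{Lip}(\phi)|z-y|)$ extends it to a Lipschitz function on $\R^{Nn}$ \cite{Mc34}. Let $K$ be a Lipschitz constant of the extended field. Choose $\rho>0$ with $B(x(0);\rho)\subset D^N$.

Given $s<T$ and a point $p$ with $|p-x(s)|\le\rho\exp(-KT)$, solve the extended equation $\dot y=f(y)+v$ backwards from $y(s)=p$. Gronwall's inequality gives $|y(0)-x(0)|\le\rho$, so $y(0)\in D^N$. By uniqueness and (IA), applied to the continuous input $t\mapsto v(\min\{t,s\})$, we get $p\in D^N$. Thus $x$ keeps a distance of at least $\rho\exp(-KT)$ from the complement of $D^N$. It is also bounded, because its speed is bounded, and the claim follows.
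\end{proof}

\end{document}
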